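# STARTING FROM THE SINGLE-OBJECTIVE OPTIMA WITHOUT CROSSOVER: PHASE TRANSITIONS OF HEAVY-TAILED MUTATION ON ONEMINMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-objective evolutionary algorithm can be started from the optima of its objectives. A recent analysis showed that the GSEMO with uniform crossover then solves OneMinMax and COCZ in $O(n^{4/3}\log^{4/3}n)$ function evaluations. We ask whether such a gain needs crossover. On OneMinMax it does not. We determine the runtime of the mutation-only GSEMO, started from the two optima, with fast mutation of any constant exponent $\beta>1$. It is $\Theta(n\log^{\Delta}n)$ for $\beta<3/2$, where $1/\Delta=\log_2\frac{2}{2\beta-1}$. Up to polylogarithmic factors, it is $n2^{\sqrt{2\log_2 n}}$ at the customary value $\beta=3/2$, then $n^{\beta-1/2}$ until $\beta=2$, then $n^{(\beta+1)/2}$ until $\beta=3$, and $n^2$ afterwards. A heavier tail achieves $O(n\log n)$, which is optimal among unbiased mutation operators in this setting. The upper bounds extend to the NSGA-II with uniform parent selection and population size at least $4(n+1)$. On COCZ, in contrast, the same GSEMO needs $\Omega(n^2)$ evaluations with every unbiased mutation that flips exactly one bit with probability $\Omega(1)$.

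## 1 INTRODUCTION

Multi-objective evolutionary algorithms (MOEAs) compute a set of trade-offs between conflicting objectives. Optimizing one objective alone is usually much cheaper, so it is attractive to put the single-objective optima into the initial population. We call this *seeding*.

Anonymous (2027) proved that seeding helps standard MOEAs. With uniform parent selection and uniform crossover, the seeded GSEMO solves OneMinMax and COCZ in $O(n^{4/3}\log^{4/3}n)$ evaluations. The classic GSEMO needs $\Theta(n^2\log n)$ from a random start (Bossek & Sudholt, 2024; Doerr et al., 2025). In that proof, crossover places solutions inside the gaps of the Pareto front, and mutation only explores their neighborhoods. This suggests that seeds are valuable because they can be recombined. We ask whether that is so. *How much can mutation alone make of the single-objective optima?*

**Our Contribution.** We first study fast mutation (Doerr et al., 2017), which draws its rate from a power law with exponent $\beta$. For the seeded mutation-only GSEMO on OneMinMax, we find five regimes (Theorem 1). Our bounds match up to constants for $\beta<3/2$ and up to polylogarithmic factors otherwise. The runtime is polynomially below $n^{4/3}$ for all $\beta<11/6$, and it is $n^{1+o(1)}$ exactly for $\beta\le 3/2$. The value $\beta=3/2$, recommended by Doerr et al. for unrelated reasons, is thus a critical point.

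The bottleneck is the *middle* of the front, which is the easy part after a random start. Near a seed, flipping $d$ bits moves a solution about $d$ steps along the front. In the middle, flips cancel, and the same move takes about $d^2$ of them. The exponent $\beta$ therefore acts there as $2\beta-1$.

Three further results complete the answer.

- A tail heavier than all these power laws gives $O(n\log n)$ on OneMinMax, and no unbiased mutation makes the mutation-only GSEMO asymptotically faster (Theorem 2).
- Uniform crossover removes the bottleneck for $\beta<2$. At $\beta=3/2$, the runtime drops to $O(n\log^{2.41}n)$ (Theorem 3).
- Without crossover, unbiased mutations that flip exactly one bit with probability $\Omega(1)$ need $\Omega(n^2)$ evaluations on unseeded OneMinMax and on seeded COCZ (Theorem 4). So our gains are due to the seeds, and the two benchmarks answer our question differently.

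Section 5 transfers the upper bounds to the NSGA-II.

## 2 PRELIMINARIES

We write $[a..b]=[a,b]\cap\mathbb Z$ and $\log=\log_2$. The string length $n$ is even and sufficiently large. The letters $c,C$ denote positive constants that may change between occurrences, and $\tilde\Theta$ hides polylogarithmic factors. *With high probability* means with probability $1-o(1)$. For $s\in(1,2)$, let
$$\Delta(s)=1/\log(2/s).$$
This function increases from $1$ to $\infty$.

### 2.1 THE ONEMINMAX AND COCZ BENCHMARKS

We maximize $f=(f_1,f_2)$ on $\{0,1\}^n$. An individual *weakly dominates* another if it is at least as good in both objectives. It does so *strictly* if their objective vectors also differ. The *Pareto front* consists of the objective vectors of the individuals that are not strictly dominated.

OneMinMax (Giel & Lehre, 2010) counts the zeros and the ones, $f(x)=(|x|_0,|x|_1)$. We call $|x|_1$ the *level* of $x$. A level is *covered* if it occurs in the population, and the task is to cover $[0..n]$.

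In COCZ (Laumanns et al., 2004), the objectives count the positions in which $x$ agrees with $1^n$ and with $1^{n/2}0^{n/2}$. Its front is $\{(n/2+j,\,n-j)\mid j\in[0..n/2]\}$.

### 2.2 MUTATION OPERATORS

A mutation operator is *unbiased* (Lehre & Witt, 2012) if the probability of turning $x$ into $y$ depends only on their Hamming distance. Operators may depend on $n$ but stay fixed during a run. For an unbiased operator, $p(i,j)$ denotes the probability that a parent of level $i$ has an offspring of level $j$.

Given a distribution $w$ on $[1..n/2]$, *$w$-mutation* draws $\alpha\sim w$ and flips each bit independently with probability $\alpha/n$. We use two instances.

- *Fast mutation* (Doerr et al., 2017) has $w(\alpha)\propto\alpha^{-\beta}$ for a constant $\beta>1$.
- *Log-harmonic mutation* has $w(\alpha)\propto1/(\alpha\log^2(2\alpha))$. Barely summable sequences of this kind were used by Doerr et al. (2019) for problems of unknown length.

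Both normalizing constants are $\Theta(1)$. Both operators are unbiased and flip exactly one bit with probability $\Omega(1)$.

### 2.3 THE GSEMO AND NSGA-II OPTIMIZERS

We use the algorithms of Anonymous (2027) and change only the mutation operator. With probability $p_c$, an offspring is the uniform crossover of two parents, taking each bit from either parent with probability $1/2$. Otherwise it is a mutant of one parent. Parents are drawn independently and uniformly from the population.

The GSEMO (Giel, 2003) creates one offspring per iteration. Unless a member of the population strictly dominates it, the offspring is added and the members it weakly dominates are removed. On OneMinMax, this keeps one individual per level found.

The NSGA-II (Deb et al., 2002) has population size $N$ and creates $N$ offspring per generation. From parents and offspring it keeps $N$ individuals, chosen by non-dominated rank and then by crowding distance.

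The *runtime* is the number of evaluations until the population contains every vector of the front. We do not count the cost of finding the seeds, which is $O(n\log n)$ on both benchmarks.

## 3 DISCUSSION OF THE PREVIOUS THEORETICAL WORKS

Qian et al. (2013) obtained $O(n\log n)$ on COCZ from seeding, one-point crossover, and a parent selection that always uses an extreme solution. On OneMinMax, this order can also be reached by diversity-based parent selection (Covantes Osuna et al., 2020; Anonymous, 2027, Lemma 2) or by a very small population with an archive (Bian et al., 2024). All these algorithms spend a constant share of their effort on the extremes.

With uniform selection, Li et al. (2016) found that seeding and one-bit mutation leave a quadratic runtime. The bound of Anonymous (2027) is the best we are aware of in the literature for the seeded GSEMO and NSGA-II with uniform selection.

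Fast mutation was brought to the GSEMO by Doerr & Zheng (2021) as a way to cross fitness valleys. The closest result to ours is by Doerr et al. (2024). They start the MOEA/D from the optima of its subproblems and show that a power-law mutation with $\beta\in(1,2)$ finds the OneMinMax front in $O(n^\beta\log n)$ evaluations. They also prove a jump estimate like the second half of (1) below. In their algorithm, newly found points never become parents. Our smaller runtimes come from chains of jumps on many scales.

Such chains are the subject of long-range percolation. Suppose that each occupied site of $\mathbb Z$ occupies a site at distance $d$ at rate $d^{-s}$. Chatterjee & Dey (2016) showed that covering a distance $L$ takes time $(\log L)^{\Delta(s)+o(1)}$ for $s\in(1,2)$, time $2^{\Theta(\sqrt{\log L})}$ for $s=2$, and time $L^{s-2+o(1)}$ for $s\in(2,3)$. They also obtained logarithmic time for rates such as $1/(d\log^2(2d))$. Hallatschek & Fisher (2014) derived the leading constant at $s=2$ non-rigorously.

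We borrow two methods from this area. Lemma 7 uses the binary hierarchy of Biskup (2004). Lemma 10 uses a self-bounding inequality in the spirit of Trapman (2010), Chatterjee & Dey (2016), and Biskup & Lin (2019). We prove both lemmas in full, because we need directed edges, discrete rounds, and more precision than the bounds just quoted. Our rates also depend on the position, which moves the transitions and changes the exponents.

## 4 RUNTIME OF THE GSEMO

**Theorem 1.** *Consider the GSEMO on OneMinMax with $p_c=0$, initial population $\{0^n,1^n\}$, and fast mutation with constant exponent $\beta>1$. In expectation and with high probability, its runtime is*
$$\begin{cases}
\Theta\big(n\log^{\Delta(2\beta-1)}n\big)&\text{if }1<\beta<3/2,\\
\Omega\big(n2^{\sqrt{2\log n}}\big)\text{ and }O\big(n2^{\sqrt{2\log n}}\log n\big)&\text{if }\beta=3/2,\\
\tilde\Theta\big(n^{\beta-1/2}\big)&\text{if }3/2<\beta\le2,\\
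\tilde\Theta\big(n^{(\beta+1)/2}\big)&\text{if }2\le\beta\le3,\\
\tilde\Theta\big(n^2\big)&\text{if }\beta\ge3.
\end{cases}$$

**Theorem 2.** *In the same setting, log-harmonic mutation gives runtime $O(n\log n)$, in expectation and with high probability. Every unbiased mutation operator gives expected runtime $\Omega(n\log n)$.*

The upper bounds in both theorems hold for every constant $p_c\in[0,1)$ and every initial population containing $0^n$ and $1^n$. For $p_c>0$ and $\beta<2$, the next bound lies strictly below the lower bound of Theorem 1.

**Theorem 3.** *Let $\beta\in(1,2)$ and $p_c\in(0,1)$ be constants. From any population containing $0^n$ and $1^n$, the GSEMO with fast mutation has runtime $O(n\log^{\Delta(\beta)}n)$ on OneMinMax, in expectation and with high probability.*

**Theorem 4.** *Consider the GSEMO with $p_c=0$ and an unbiased mutation that flips exactly one bit with probability $\Omega(1)$. Its expected runtime is $\Omega(n^2)$ on OneMinMax when started from one uniformly random individual, and on COCZ when started from the two single-objective optima.*

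Our plan is to treat the levels as vertices of a graph whose edge weights are waiting times for mutations. The runtime then becomes a shortest-path problem. In a first phase, the outer levels are covered. In a second phase, which dominates the runtime, the middle is covered. The longer proofs are in the appendix. We begin with the edge rates.

**Lemma 5 (Jumps).** *For levels $i\ne j$, let $d=|i-j|$, $u=|1-2i/n|$, and $a=\min\{d^2,d/u\}$, where $d/0=\infty$.*

1. *If $i<j\le n/2$ and $w$ is non-increasing, then $w$-mutation has $p(i,j)\ge c\,a\,w(\lfloor a\rfloor)/d$.*
2. *Fast mutation has $p(i,j)\le Ca^{1-\beta}/d=C\max\{d^{1-2\beta},u^{\beta-1}d^{-\beta}\}$.*

For $i<j\le n/2$, fast mutation therefore satisfies
$$p(i,j)\ge cd^{1-2\beta},\qquad\text{and}\qquad p(i,j)\ge cd^{-\beta}\ \text{ if }i\le 3n/8.\tag{1}$$
For the same pairs, log-harmonic mutation satisfies
$$p(i,j)\ge c/(d\log^2(2d)).\tag{2}$$

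Give each directed edge $(i,j)$ an independent exponential variable $E_{ij}$ of rate $p(i,j)$. We use these variables in two ways.

*Continuous time.* For lower bounds, we have $p_c=0$. Let each iteration last an exponential time whose rate is the current population size. Every individual then mutates at rate one. On OneMinMax, by memorylessness, level $j$ is covered at its distance from $\{0,n\}$ under the weights $E_{ij}$. On any benchmark, comparison with a Poisson variable of mean $Mt/2$ gives the following.

**(C)** Let $Mt\to\infty$. Outside an event of probability $o(1)$, a run that is unfinished at time $t$ and has at least $M$ individuals throughout $[t/2,t]$ has runtime at least $Mt/4$.

*Rounds.* For upper bounds, a *round* consists of $N=n+1$ iterations. Let $\lambda=(1-p_c)/2$ and call $\lceil E_{ij}/\lambda\rceil$ the *round weight* of $(i,j)$. Let $D(j)$ be the least round weight of a path from $0$ to $j$. Round weights are at least $E_{ij}$, so upper bounds on $D$ also apply in continuous time.

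**Lemma 6 (Rounds).** *A run on OneMinMax whose initial population contains $0^n$ can be coupled with the round weights so that, with probability $1-e^{-\Omega(n)}$, every level $j$ with $D(j)\le n^2$ is covered after $D(j)$ rounds.*

To find a light path, we join small neighborhoods of its two ends by one long edge and recurse inside both neighborhoods. Define
$$\tau_s(L)=\begin{cases}\log^{\Delta(s)}n&\text{if }1<s<2,\\ 2^{2\sqrt{\log L}}\log n&\text{if }s=2,\\ L^{s-2}\log n&\text{if }2<s<3,\\ L+\log n&\text{if }s\ge3.\end{cases}$$

**Lemma 7 (Paths).** *Let $1\le L\le n$, and let $i\le j\le i+L$ be levels. Suppose that every upward edge of length $d$ within $[i..j]$ has rate at least $\kappa(d)=cd^{-s}$, for a constant $s>1$. With probability at least $1-n^{-3}$, some increasing path from $i$ to $j$ has round weight $O(\tau_s(L))$. For $\kappa(d)=c/(d\log^2(2d))$, the bound is $O(\log n)$.*

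### 4.1 FIRST PHASE

In Sections 4.1 and 4.2, the operator is fast mutation. The second half of (1), Lemma 7, and a union bound give the time for the outer levels.

**Lemma 8 (First Phase).** *With probability $1-O(n^{-2})$, all $j\le3n/8$ satisfy $D(j)=O(\tau_\beta(n))$.*

### 4.2 SECOND PHASE

The effective exponent in the middle and the width of the slow zone are
$$s=\min\{2\beta-1,3\},\qquad W=\min\{n^{(\beta-1)/(s-1)},\,n/8\}.\tag{3}$$
Thus $W=\sqrt n$ for $\beta\le2$, $W=n^{(\beta-1)/2}$ for $2\le\beta<3$, and $W=n/8$ for $\beta\ge3$.

**Lemma 9 (Second Phase, Upper Bound).** *With probability $1-O(n^{-2})$, the maximum of $D(j)$ over $j\le n/2$ is $O(\log^{\Delta(s)}n)$ if $\beta<3/2$, is $O(2^{\sqrt{2\log n}}\log n)$ if $\beta=3/2$, and is $O(W^{s-2}\log n)$ if $\beta>3/2$.*

*Proof.* For $\beta<3/2$ and for $\beta\ge3$, apply Lemma 7 with exponent $2\beta-1$ and $L=n$, using (1).

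Now let $3/2\le\beta<3$, so that $W=o(n)$. Fix $j$ with $3n/8<j\le n/2$. By (1), the edges from $[0..n/4]$ to $[j-W..j]$ have total rate $\Omega(nW\cdot n^{-\beta})=\Omega(W^{2-s})$. With probability at least $1-n^{-3}$, the lightest of them has round weight $O(W^{s-2}\log n)$.

Lemma 8 bounds the distance from $0$ to the tail of this edge. Its head is independent of the weights within $[j-W..j]$, so Lemma 7 bounds the remaining distance to $j$. Hence
$$D(j)=O\big(\tau_\beta(n)+W^{s-2}\log n+\tau_{2\beta-1}(W)\big).$$
The first term is polylogarithmic for $\beta<2$, and it is $n^{\beta-2+o(1)}=o(W)$ otherwise. Inserting (3) and taking a union bound over $j$ proves the claim. ∎

For the lower bound, we explore backwards from level $n/2$ and compare with a translation-invariant process. Let
$$G(y)=\begin{cases}\exp\big(y^{1/\Delta(s)}\big)\,y^{-1/(2-s)}&\text{if }1<s<2,\\ 2^{(\log y)^2/4}&\text{if }s=2,\\ y^{1/(s-2)}&\text{if }2<s<3,\\ y\ln^2y&\text{if }s=3.\end{cases}$$

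**Lemma 10 (Growth).** *Fix $s\in(1,3]$ and $K>0$. Let $B_0=\{0\}$, and let each $x\in B_t$ add each $x'\in\mathbb Z\setminus B_t$ at rate $K|x-x'|^{-s}$. There are constants $A,y_0\ge1$ such that $F(t)=G(At+y_0)$ has the following properties.*

1. *$\mathrm E|B_t|\le F(t)$ for all $t\ge0$.*
2. *If $W\to\infty$, $t\ge1$, and $tF(t)=o((W/\log W)^{s-1})$, then $B_t\subseteq[-W..W]$ with high probability.*

**Lemma 11 (Second Phase, Lower Bound).** *Let $t=c\log^{\Delta(s)}n$ if $\beta<3/2$ and $t=c2^{\sqrt{2\log n}}$ if $\beta=3/2$, with $c$ sufficiently small. Let $t=W^{s-2}/\log^3n$ if $\beta>3/2$. In the setting of Theorem 1, with high probability, level $n/2$ is uncovered at continuous time $t$.*

*Proof.* Let $J=[n/2-W..n/2+W]$. Call an edge with head in $J$ *short* if its length $d$ is at most $W$, and *long* otherwise. For all these edges, Lemma 5 applies with $u\le2(W+d)/n$. Note that $W^{s-1}\le n^{\beta-1}$ and $d^{1-2\beta}\le d^{-s}$.

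Short edges have rate at most $Kd^{-s}$ for a constant $K$. This is immediate for $\beta>3$. For $\beta\le3$, we have $s\ge\beta$, and thus
$$u^{\beta-1}d^{-\beta}\le C(W/n)^{\beta-1}W^{s-\beta}d^{-s}\le Cd^{-s}.$$
Long edges satisfy $u^{\beta-1}d^{-\beta}\le Cn^{1-\beta}/d$. The long edges into any one level of $J$ therefore have total rate $O(W^{1-s}\log n)$.

Take $F$ from Lemma 10. We claim that
$$tF(t)\le W^{s-1}/\log^3n.\tag{4}$$

- For $\beta<3/2$, a small $c$ gives $F(t)\le n^{(s-1)/4}$, while $W^{s-1}=n^{(s-1)/2}$.
- For $\beta=3/2$, a small $c$ gives $\Lambda:=\log(At+y_0)\le\sqrt{2\log n}-3$. Then $\log(tF(t))\le(\Lambda+2)^2/4\le\frac12\log n-\Omega(\sqrt{\log n})$.
- For $\beta>3/2$, substitution gives $tF(t)=O(W^{s-1}/\log^4n)$.

Let $S$ be the set of levels from which a path of short edges reaches $n/2$ with weight at most $t$. Reversing the edges shows that $S-n/2$ can be coupled to lie in $B_t$. By (4) and Lemma 10, $S\subseteq J$ with high probability.

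The long edges are independent of $S$. Hence the probability that one of weight at most $t$ ends in $S$ is $O(F(t)\,t\,W^{1-s}\log n)=o(1)$.

Suppose that $S\subseteq J$ and that some path from $\{0,n\}$ to $n/2$ has weight at most $t$. Its maximal final part of short edges begins in $S$. This part is not the whole path, so it is preceded by a long edge of weight at most $t$. We just showed that this has probability $o(1)$. ∎

### 4.3 FINAL PROOFS

All our upper bounds hold from any population that contains the seeds, and the seeds are never lost. Restarting the analysis after a failure therefore turns each high-probability upper bound into a bound on the expectation.

*Proof of Theorem 1.* Lemmas 6 and 9 bound the number of rounds until $[0..n/2]$ is covered. The other half is symmetric. Multiplying by $n+1$ gives the upper bounds.

For the lower bounds, take $t$ from Lemma 11. If $\beta<3$, then $\tau_\beta(n)=o(t)$. For $\beta<3/2$, this uses $\Delta(\beta)<\Delta(2\beta-1)$, and for $\beta\ge2$, it uses $\beta-2<(\beta-1)/2$. By Lemma 8, with high probability the population has at least $3n/8$ members from time $t/2$ on. Lemma 11 and (C) give runtime $\Omega(nt)$ with high probability.

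If $\beta\ge3$, Lemma 7 gives $\Omega(t)$ members by time $t/2$. The runtime is then $\Omega(t^2)=\Omega(n^2/\log^6n)$ with high probability. ∎

*Proof of Theorem 2.* The upper bound follows from (2), Lemmas 6 and 7, and symmetry.

For the lower bound, let $q_j=\sum_ip(i,j)$. These numbers sum to $n+1$, so at most $(n+1)/4$ of them exceed $4$. When the population first has $n/2$ members, at least $n/4$ uncovered levels thus have $q_j\le4$. While $k$ of these levels remain uncovered, an iteration finds one with probability at most $8k/n$. The expected runtime is at least $\sum_{k\le n/4}n/(8k)=\Omega(n\log n)$. ∎

*Proof of Theorem 3.* By Lemmas 6 and 8 and symmetry, with high probability $[0..3n/8]$ and $[5n/8..n]$ are covered after $O(\log^{\Delta(\beta)}n)$ rounds. Fix a level $j$ between these intervals. There are $\Omega(n^{3/2})$ pairs $(i,i')$, one level from each interval, with $|i+i'-2j|\le\sqrt n$.

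Parents at such levels have Hamming distance between $n/4$ and $n$. The level of their crossover offspring has mean $(i+i')/2$ and variance $\Theta(n)$. By Theorem 13 in the appendix, it equals $j$ with probability $\Omega(n^{-1/2})$.

Each offspring therefore has level $j$ with probability $\Omega(n/N^2)$. Since $N=O(n)$, a further $O(\log n)$ rounds cover all levels with high probability. ∎

*Proof of Theorem 4.* An unbiased operator is symmetric in parent and offspring. Hence $\binom nip(i,j)=\binom njp(j,i)$, and so $p(i,j)\le\binom nj/\binom ni$.

The ratio $\binom n{k+1}/\binom nk$ is at most $1$ for $k\ge n/2$ and at most $9/11$ for $k\ge0.55n$. Thus, for all integers $\phi\ge0.6n$,
$$\sum_{i=n/2}^{\phi}\sum_{j>\phi}(j-\phi)\frac{\binom nj}{\binom ni}\le\sum_{i\le\phi<j}(j-\phi)(9/11)^{(j-i)/3}=O(1).\tag{5}$$

On OneMinMax, let $\Phi$ be the maximum of $\lceil0.6n\rceil$ and of $\max\{|x|_0,|x|_1\}$ over the population. With high probability, it starts at $\lceil0.6n\rceil$. There is at most one individual per level. By (5) and $\binom ni=\binom n{n-i}$, the drift of $\Phi$ in continuous time is $O(1)$.

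On COCZ, let $\Phi$ be the maximum of $\lceil0.6n\rceil$ and of $\min\{f_1(x),f_2(x)\}$ over the population. The seeds have values $(n,n/2)$ and $(n/2,n)$, so both objectives of every member are at least $n/2$. Assign to each member an objective in which its value is at most $\Phi$. Its offspring can raise $\Phi$ by at most the offspring's excess over $\Phi$ in that objective. Each objective counts agreements with a fixed string, so it changes according to $p$. No two members share a value in the same objective. By (5), the drift is again $O(1)$.

In both cases, the run cannot finish while $\Phi<0.7n$. Let $t=\varepsilon n$ for a small constant $\varepsilon$. By Markov's inequality, the run is unfinished at time $t$ with probability at least $3/4$.

Meanwhile, one-bit flips extend a chain of consecutive Pareto-optimal values at rate $\Omega(1)$, for at least $\lfloor n/4\rfloor$ steps. The chain starts at the initial individual on OneMinMax and at $1^{n/2}0^{n/2}$ on COCZ. These values are never lost, so with high probability the population has $\Omega(n)$ members from time $t/2$ on. Now (C) proves the claim. ∎

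## 5 RUNTIME OF THE NSGA-II

The rounds of Section 4 can be replaced by generations.

**Theorem 12.** *Consider the NSGA-II of Section 2.3 on OneMinMax, with $N\ge4(n+1)$, constant $p_c\in[0,1)$, and an initial population containing $0^n$ and $1^n$. The upper bounds of Theorems 1 and 2, divided by $n$, bound the number of generations, in expectation and with high probability. If $N=O(n)$, $p_c>0$, and $\beta<2$, so does the bound of Theorem 3.*

*Proof.* For $N\ge4(n+1)$, every OneMinMax value among parents and offspring survives selection (Zheng & Doerr, 2023, Lemma 1). Each covered level is chosen for a given parent with probability at least $1/N$. The proofs of Lemma 6 and Theorem 3 use no other property of the selection, so they apply with one generation as a round. ∎

For $\beta=3/2$, this gives $n^{o(1)}$ generations, and for log-harmonic mutation it gives $O(\log n)$. Neither bound grows with $N$, unlike the $O(N^{1/3}\log^{4/3}n)$ generations proved by Anonymous (2027).

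## 6 CONCLUSION

Whether seeding needs crossover depends on the benchmark. On OneMinMax, heavy-tailed mutation alone turns two seeds into a near-linear runtime, with no change to the parent selection. On COCZ, the mutation operators of Theorem 4 need quadratic time, so the crossover bound of Anonymous (2027) beats all of them by a polynomial factor. The two operators also complement each other. Fast mutation is effective near the seeds, and crossover fills the middle, where mutation is slow.

Our speed-ups concern OneMinMax only. For $\beta\ge3/2$, polylogarithmic gaps remain. We also prove no lower bounds with crossover or for the NSGA-II. A natural next step is to interpolate between the two benchmarks and ask how many bits the objectives may agree on before crossover becomes necessary.

## REFERENCES

Anonymous. Initializing multi-objective evolutionary algorithms with the optima of each objective. Submission to *ICLR*, 2027.

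C. Bian, S. Ren, M. Li, and C. Qian. An archive can bring provable speed-ups in multi-objective evolutionary algorithms. In *IJCAI*, 2024.

M. Biskup. On the scaling of the chemical distance in long-range percolation models. *Annals of Probability*, 32, 2004.

M. Biskup and J. Lin. Sharp asymptotic for the chemical distance in long-range percolation. *Random Structures & Algorithms*, 55, 2019.

J. Bossek and D. Sudholt. Runtime analysis of quality diversity algorithms. *Algorithmica*, 86, 2024.

S. Chatterjee and P. S. Dey. Multiple phase transitions in long-range first-passage percolation on square lattices. *Communications on Pure and Applied Mathematics*, 69, 2016.

E. Covantes Osuna, W. Gao, F. Neumann, and D. Sudholt. Design and analysis of diversity-based parent selection schemes for speeding up evolutionary multi-objective optimisation. *Theoretical Computer Science*, 832, 2020.

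K. Deb, A. Pratap, S. Agarwal, and T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 6, 2002.

B. Doerr and W. Zheng. Theoretical analyses of multi-objective evolutionary algorithms on multi-modal objectives. In *AAAI*, 2021.

B. Doerr, H. P. Le, R. Makhmara, and T. D. Nguyen. Fast genetic algorithms. In *GECCO*, 2017.

B. Doerr, C. Doerr, and T. Kötzing. Solving problems with unknown solution length at almost no extra cost. *Algorithmica*, 81, 2019.

B. Doerr, M. S. Krejca, and N. Weeks. Proven runtime guarantees for how the MOEA/D computes the Pareto front from the subproblem solutions. In *PPSN*, 2024.

B. Doerr, M. S. Krejca, and A. Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. In *IJCAI*, 2025.

O. Giel. Expected runtimes of a simple multi-objective evolutionary algorithm. In *CEC*, 2003.

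O. Giel and P. K. Lehre. On the effect of populations in evolutionary multi-objective optimisation. *Evolutionary Computation*, 18, 2010.

O. Hallatschek and D. S. Fisher. Acceleration of evolutionary spread by long-range dispersal. *PNAS*, 111, 2014.

M. Laumanns, L. Thiele, and E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8, 2004.

P. K. Lehre and C. Witt. Black-box search by unbiased variation. *Algorithmica*, 64, 2012.

Y.-L. Li, Y.-R. Zhou, Z.-H. Zhan, and J. Zhang. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 20, 2016.

J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 77, 1997.

C. Qian, Y. Yu, and Z.-H. Zhou. An analysis on recombination in multi-objective evolutionary optimization. *Artificial Intelligence*, 204, 2013.

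P. Trapman. The growth of the infinite long-range percolation cluster. *Annals of Probability*, 38, 2010.

W. Zheng and B. Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artificial Intelligence*, 325, 2023.

## A APPENDIX

### A.1 PRELIMINARIES FROM PROBABILITY THEORY

**Theorem 13 (Platonov's local limit theorem; see Pitman, 1997).** *Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$. Let $\varphi$ be the standard normal density. There is an absolute constant $C$ such that, for all integers $k$,*
$$\big|\sigma\Pr[X=k]-\varphi((k-\mu)/\sigma)\big|\le C/\sigma.$$

We also use Bernstein's inequality for such sums: $\Pr[|X-\mu|\ge z]\le2\exp(-z^2/(2\sigma^2+z))$ for $z\ge0$.

### A.2 MATERIAL FOR SECTION 4

#### A.2.1 Proof of Lemma 5

Given $\alpha$, the level $X_\alpha$ of the offspring is a sum of independent Bernoulli variables. It has mean $i+\alpha(1-2i/n)$ and variance $\alpha(1-\alpha/n)\in[\alpha/2,\alpha]$.

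*Part 1.* Here $d\le un/2$, so $d\le a\le n/2$. If $a$ is bounded by a constant, then $\alpha=1$ flips exactly $d$ zeros and nothing else with probability $\Omega(1)$, which suffices.

Otherwise, let $g=\min\{a/2,\sqrt a/u\}\ge1$. Since $\sqrt a\le d$ and $au\le d$, we have $g\ge a^{3/2}/(2d)$. For both possible values of $a$, we have $0\le d-au\le\sqrt a$. Every $\alpha\in[a-g..a]$ thus satisfies $|d-\alpha u|\le2\sqrt a$, and $X_\alpha$ has variance in $[a/4,a]$.

Theorem 13 gives $\Pr[X_\alpha=j]\ge c/\sqrt a$. There are at least $g/2$ such $\alpha$, each of probability at least $w(\lfloor a\rfloor)$. Summing proves the claim.

*Part 2.* Split the bit positions into two halves. If $X_\alpha=j$, then the contribution of one half deviates from its mean by at least $|d-\alpha u|/2$. Given that contribution, the other half must take one prescribed value. Bernstein's inequality and Theorem 13 yield
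$$\Pr[X_\alpha=j]\le C\alpha^{-1/2}\exp\big(-c|d-\alpha u|/\sqrt\alpha\big).$$
We multiply by $\alpha^{-\beta}$ and sum over the following ranges.

- For $\alpha\le a/2$, we have $|d-\alpha u|\ge d/2$. The exponential is then $O((\sqrt\alpha/d)^{2\beta+1})$, and the sum is $O(ad^{-2\beta-1})$.
- If $a=d^2$, the terms with $\alpha>a/2$ sum to $O(a^{1/2-\beta})$.
- If $a=d/u$, then $|d-\alpha u|=u|a-\alpha|$. The terms with $a/2<\alpha\le2a$ sum to $O(a^{-\beta-1/2}\sqrt a/u)$.
- If $a=d/u$ and $\alpha>2a$, then $|d-\alpha u|\ge d$, so $\Pr[X_\alpha=j]=O(1/d)$. These terms sum to $O(a^{1-\beta}/d)$.

Each contribution is $O(a^{1-\beta}/d)$, where the first uses $a\le d^2$. ∎

#### A.2.2 Proof of Lemma 6

We use only three facts. A round has $N\ge n+1$ offspring, covered levels stay covered, and each covered level is selected with probability at least $1/N$.

Let $i$ be covered at the start of a round. Conditional on the past, an offspring arises by mutation from level $i$ to level $j$ with probability at least $(1-p_c)p(i,j)/N$. These events are disjoint, and the lower bounds sum to at most one over all $i,j\in[0..n]$. We can therefore give the offspring independent labels with two properties. Label $(i,j)$ has probability exactly $(1-p_c)p(i,j)/N$, and it implies such a mutation whenever $i$ was covered at the start of the round.

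In each round, use only the first $Z$ labels, where $Z$ is an independent Poisson variable of mean $N/2$. If $Z>N$, add fictitious labels. This happens within $n^2$ rounds with probability $e^{-\Omega(n)}$.

The label counts are now independent Poisson variables of means $\lambda p(i,j)$. So in every round, each edge $(i,j)$ fires independently with probability $1-e^{-\lambda p(i,j)}$. Consider the levels reached from $0$ along firing edges, using at most one edge of a path per round. The waiting time for $(i,j)$, counted from the round in which $i$ is reached, is distributed as $\lceil E_{ij}/\lambda\rceil$, independently over the edges. Level $j$ is thus reached in round $D(j)$. Unless a fictitious label was used, it is covered by then. ∎

#### A.2.3 Proof of Lemma 7

Take scales $L_{-1}=\frac12$ and $1=L_0<L_1<\cdots$, and put $\mu_k=4/(L_{k-1}^2\kappa(L_k))$. Let $Y_k$ be an exponential variable of mean $\mu_k$, rounded up.

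*Claim.* If $j-i\le L_h$, the least round weight of an increasing path from $i$ to $j$ is stochastically dominated by a sum of independent variables, with $2^{h-k}$ copies of $Y_k$ for each $k\in[0..h]$. Here we absorb $\lambda$ into the constant in $\kappa$.

We use induction on $h$. For $h=-1$, we have $i=j$. If $j-i\le L_{h-1}$, the induction hypothesis applies. Otherwise, the windows $[i,i+L_{h-1}/2)$ and $(j-L_{h-1}/2,j]$ are disjoint, and each contains at least $L_{h-1}/2$ levels. The round weight of the lightest edge $(i',j')$ between them is dominated by $Y_h$. The weights inside the two windows are independent of this edge and of each other. Applying the hypothesis to $(i,i')$ and $(j',j)$ proves the claim.

Let $h\ge0$ be minimal with $L_h\ge L$, and let $\mu^*=\max_{k\le h}\mu_k$. An exponential variable $X$ of mean $\mu\le\mu^*$ satisfies $\mathrm E[e^{X/(2\mu^*)}]\le e^{\mu/\mu^*}$. By Markov's inequality, with probability at least $1-n^{-3}$, the sum is at most
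$$2^{h+1}+2\sum_{k=0}^h2^{h-k}\mu_k+6\mu^*\ln n.$$
The following choices give the stated bounds.

| $\kappa(d)/c$ | $\log L_k$ | $\mu_k$ | depth |
|---|---|---|---|
| $1/(d\log^2(2d))$ | $2^k+2k-1$ | $O(1)$ | $2^h=O(\log n)$ |
| $d^{-s}$, $s<2$ | $(2/s)^k-1$ | $O(1)$ | $2^h=O(\log^{\Delta(s)}n)$ |
| $d^{-2}$ | $k(k+1)/4$ | $O(2^k)$ | $h\le2\sqrt{\log L}+1$ |
| $d^{-s}$, $2<s<3$ | $2k/(s-2)$ | $O(4^k)$ | $4^h\le4L^{s-2}$ |

For $s\ge3$, apply the same tail estimate to the path of unit steps. ∎

#### A.2.4 Proof of Lemma 10

Let $\rho(r)$ be the total rate of jumps longer than $r$ from one site. After slowing time by a constant factor, which only affects $A$, we may assume $\rho(r)\le\min\{1,r^{1-s}\}$ for all $r>0$. Then $V(t)=\mathrm E|B_t|$ is continuous and at most $e^t$. Choose $y_0$ so that $G$ is increasing, log-concave, and at least $4$ on $[y_0,\infty)$.

*Lines with many long jumps.* Every site has a line of ancestors leading back to $0$. Fix $r$. Let $V_M(t)$ be the expected number of sites in $B_t$ whose line has at least $M$ jumps longer than $r$, so that $V_0=V$. Let $\pi_M(t)$ be the probability that such a site exists.

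Births by an $M$-th long jump occur at time $v$ at expected rate at most $\rho(r)V_{M-1}(v)$. A site born then, together with its descendants up to time $t$, lies in a translated independent copy of $B_{t-v}$. Hence
$$V_M(t)\le\rho(r)\int_0^tV_{M-1}(v)V(t-v)\,dv,\qquad\pi_M(t)\le\rho(r)\int_0^tV_{M-1}(v)\,dv.$$
Suppose that $V\le F$ on $[0,t]$. Iterating gives integrals of products of $F$ over a simplex of volume $t^M/M!\le(et/M)^M$. By log-concavity, equal arguments maximize these products. Thus
$$V_M(t)\le\Big(\frac{e\rho(r)t}{M}\Big)^MF\Big(\frac t{M+1}\Big)^{M+1},\qquad\pi_M(t)\le\Big(\frac{e\rho(r)t}{M}F\Big(\frac tM\Big)\Big)^M.\tag{6}$$

*Part 1.* Suppose that $t$ is the first time with $V(t)=F(t)$. Then $t>1$, so $y=At+y_0\ge A$. We derive a contradiction for large $A$. All implicit constants in this part are independent of $A$.

Write $F=G(y)$ and $F_m=F(t/m)=G(y_0+(y-y_0)/m)$. Let $\theta=s-1$ for $s<2$, let $\theta=1/2$ for $s=2$, and let $\theta=s-2$ for $s>2$. Then $b=(s-1)/\theta-1$ equals $0$, $1$, and $1/(s-2)$, respectively. Let $R=\delta F$ for $s<3$ and $R=\delta F/\ln F$ for $s=3$, where $\delta>0$ is small and depends only on $s$. Put
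$$r_k=R2^{-k},\qquad M_k=\lceil2^{\theta k}\rceil\qquad(0\le k\le k^*),$$
where $k^*$ is the first index with $r_k<1$.

Call a site *regular* if, for each $k$, its line has fewer than $M_k$ jumps longer than $r_k$. Since $M_0=1$, such a line has no jump longer than $R$. A regular site is therefore within distance $\sum_{k=1}^{k^*}2r_k2^{\theta k}\le F/8$ of $0$, by the choice of $\delta$. So there are at most $F/4+1\le F/2$ regular sites.

For the other sites, we use $\rho(r_k)\le R^{1-s}M_k^{b+1}$ and $t\le y/A$ in (6). The expected number of sites violating the $k$-th condition is at most $F\cdot(eQ_m/A)^{M_k}$, where $m=M_k+1$ and
$$Q_m=y\,m^bR^{1-s}F_m\,(F_m/F)^{1/(m-1)}.$$
We show below that $Q_m=O(1)$ uniformly for $2\le m\le(2R)^\theta+2$, which includes all the values needed. For large $A$, this gives
$$V(t)\le F/2+F\sum_{k\ge0}(C/A)^{2^{\theta k}}<F,$$
the desired contradiction.

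*Case $s<2$.* Let $\eta=1/\Delta(s)$, so that $2^{1-\eta}=s$. We have $2((y+y_0)/2)^\eta\le sy^\eta+O(1)$. With the polynomial factor in $G$, this gives $F_2^2=O(F^s/y)$, that is, $Q_2=O(1)$. For $m\ge3$, we use $\ln F_m\le(y/m)^\eta+O(1)$ to obtain
$$\ln Q_m\le\Big(\frac{m^{1-\eta}-1}{m-1}-(s-1)\Big)y^\eta+O(\ln y).$$
By strict concavity, the fraction strictly decreases in $m$, and it equals $s-1$ at $m=2$. The coefficient of $y^\eta$ is thus at most a negative constant.

*Case $s=2$.* Here $Q_m=O(ym(F_m/F)^{m/(m-1)})$. For $m\le\sqrt y$,
$$F_m/F=O\big(y^{-(\log m)/2}\,2^{(\log m)^2/4}\big).$$
For $m\le16$, this suffices because $m\log m\ge2(m-1)$. For $16<m\le\sqrt y$, it gives $F_m/F=O(y^{-3(\log m)/8})=O(y^{-3/2})$, which also suffices. For $m>\sqrt y$, we have $F_m=O(F^{1/4})$ and $m=O(F^{1/2})$. Hence $Q_m=O(yF^{-1/4})=O(1)$.

*Case $2<s<3$.* Here $m=O(y)$, so $m^bF_m\le(y+my_0)^b=O(F)$. Hence $Q_m=O(yF^{2-s})=O(1)$.

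*Case $s=3$.* Here $R=\Theta(y\ln y)$. For $m\le y$, we have $mF_m=O(y\ln^2y)$. For $m>y$, we have $mF_m=O(m)=O(y\ln y)$. Hence $Q_m=O(y^2\ln^2y/R^2)=O(1)$.

*Part 2.* Now take $R=W/(4\log W)$, $r_k=R2^{-k}$, and $M_k=2^k$, with $k^*$ defined as before. Regular sites lie within distance $2Rk^*\le W$ of $0$. By Part 1 and (6), some site violates the $k$-th condition with probability at most $z_k^{M_k}$, where
$$z_k=e\,tR^{1-s}M_k^{s-2}F(t/M_k).$$
It remains to show that $z_k=o(1)$ uniformly in $k$, since then $\sum_kz_k^{2^k}=o(1)$.

For $s\le2$, we have $z_k\le etF(t)R^{1-s}=o(1)$ by assumption. For $s>2$, the ratio $G(y)/y$ is non-decreasing. If $M_k\le t$, this gives $F(t/M_k)=O(F(t)/M_k)$, and the same estimate applies up to a constant. If $M_k>t$, then $F(t/M_k)=O(1)$ and $M_k\le2R$, so $z_k=O(t/R)$. This is $o(1)$ because $t^2=O(tF(t))=o(R^2)$. ∎
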